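# The Size of Decision Trees Constructible by Using a Touching Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Fukuda et al. [FMMT96] construct decision trees from region rules, which are too numerous to list and are reached through an optimization oracle. We determine how small a tree can be guaranteed in this way. Fix a Boolean concept and a finite family of rules that can express it. We take the worst case over databases of $n$ tuples that are labeled by the concept without noise and may have arbitrary further attributes. For algorithms that reach tests only through polynomially many calls to an oracle optimizing one test at a time, we characterize the optimal number of leaves within a factor of $O(\log^2 n)$. We also give a greedy heuristic that needs no knowledge of the concept and uses $O((M\log n)^3)$ leaves whenever any such algorithm guarantees $M$.

In the same setting, we classify the growth of the optimal size. It is constant, or $\Theta(\log n)$, or $\exp\Theta\big((\log n)^{d/(d+1)}(\log\log n)^{e/(d+1)}\big)$ for an integer $d\ge1$ and $e\in\{0,1\}$, or between two powers of $n$ with exponents in $(0,1)$, or $\Omega(n/\log n)$. Our heuristic attains the rate in each case. In contrast, for every $\eta>0$, the entropy heuristic with region rules can need $n^{1-\eta}$ leaves on a problem whose optimal size is logarithmic.

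## 1 Introduction

### Decision Trees

A decision tree classifies the tuples of a database by successive tests on their attributes. We call it *consistent* if the objective attribute is constant on each leaf, and we measure its size by the number of leaves. Exact optimization of decision trees is NP-hard [HR76], so practical systems grow a tree from the root and choose each test by a criterion such as entropy [Q93] or the Gini index [BFOS84].

To handle correlated numeric attributes, Fukuda et al. [FMMT96] admit tests that ask whether a pair of attributes lies in a grid region. Their *touching oracle* returns the region maximizing a linear function of its class counts. Repeated calls, known as hand probing, then minimize the entropy. They obtained small trees in an experiment, but gave no bound on the size.

Their method uses only the concavity of entropy, so it can optimize many other criteria at the same cost. One could also call the oracle with reweighted tuples, or backtrack. This raises two questions. What is the smallest tree that can be guaranteed by any use of the oracle? How close can a greedy method come to it?

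### Choosing a Splitting Criterion

Kearns and Mansour [KM99] assume that, under every distribution, some test has advantage $\gamma$ over random guessing. They show that the criterion $\sqrt{p(1-p)}$ then reaches error $\varepsilon$ with $(1/\varepsilon)^{O(1/\gamma^2)}$ leaves, and they give weaker bounds for entropy and Gini. Nock and Nielsen [NN04] also compare these criteria in the worst case. The Kearns–Mansour bounds see the problem only through $\gamma$, which misses rules that are accurate on a small part of the data.

Another line of work compares top-down trees with minimum trees under uniform or product distributions [BLT20, BGLT20, SGBH26]. This excludes correlated attributes. Bressan et al. [BCE+24] classify concepts by the depth of the approximating trees that *exist* over a given family. In our setting a tree of constant size always exists, and the difficulty is to find a small one when other attributes look equally useful.

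### Main Results – Optimal sizes for each concept and family of rules

Fix a concept and a finite family of rules. The following results concern consistent trees for noise-free databases with arbitrary further Boolean attributes. The algorithms make polynomially many oracle calls, and each call may maximize any function of a single test.

1. The best size that can be guaranteed equals, within logarithmic factors, the size of an optimal sequential experiment that we call a *resampling tree* (Theorem 3.1). The algorithm for the upper bound knows the concept and the rules, and its computation between calls is unrestricted.
2. Replace the entropy of a node by a power of its number of oppositely labeled pairs, and try $\lceil\log_2 n\rceil$ exponents. This greedy method uses $O((M\log n)^3)$ leaves whenever any algorithm guarantees $M$ (Theorem 3.2).
3. A peeling process and a linear separability test determine which of the growth rates in the abstract applies (Theorem 4.1). The intermediate rates belong to decision lists.
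4. The entropy heuristic can use $n^{1-\eta}$ leaves where ours uses $O(\log n)$ (Theorem 4.2).

Section 5 gives weaker versions of the second result for categorical and noisy objective attributes.

Several ingredients are known. Our criterion is a power of that of [KM99]. Pair counts serve as a potential in [CLS14], and sums of powers are standard in the analysis of branching algorithms [K09]. Independent weakly informative tests are used in lower bounds for boosting and greedy trees [F95, KM99, BLP+23]. Resampling trees are related to sequential experiments [C59] and noisy decision trees [FRPU94]. The contribution here is the characterization for every individual problem, and the optimality and classification results derived from it.

## 2 Pair-Based Data Segmentation for Decision Trees

### 2.1 Databases and oracles

A *problem* $\Pi=(X,f,\mathcal R)$ consists of a finite set $X$, a nonconstant concept $f:X\to\{0,1\}$, and a family $\mathcal R$ of subsets of $X$, called *rules*. We assume that $\mathcal R$ is closed under complement, and that any two points of different classes are separated by a rule. For example, $X$ may be a product of bucketed numeric attributes, and $\mathcal R$ the region rules on their pairs.

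A *database* for $\Pi$ has $n\ge2$ tuples. Tuple $t$ has a point $x(t)\in X$ and an objective attribute $W(t)=f(x(t))$. A *test* is a set of tuples. The database has a finite list of tests, in arbitrary order, which includes $\{t:x(t)\in R\}$ for every $R\in\mathcal R$. The other tests are arbitrary and represent further Boolean attributes.

An *oracle algorithm* sees the values $W(t)$ and may know $\Pi$. In a query, it specifies a real function on sets of tuples, and receives the first test in the list that maximizes the function. A query is *linear* if the function is a sum of tuple weights, as for the touching oracle. The output must be a tree made of tests received. The algorithm *guarantees $M$ leaves* if, on every database with $n$ tuples, it outputs a consistent tree with at most $M$ leaves with probability at least $1/2$.

This model includes top-down induction with any criterion, reweighting, backtracking and pruning. It does not allow one query to optimize two tests jointly, and the list may be longer than the number of queries. For an algorithm making at most $q\ge1$ queries, we write

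$$\ell=\ln(8q|\mathcal R|^2+2).$$

Thus $\ell=O(\log n)$ if $\Pi$ is fixed and $q$ is polynomial in $n$.

### 2.2 Power of a splitting

Let $n_c(S)$ be the number of tuples of class $c$ in $S$. For $0<\beta\le1$, define

$$\Phi_\beta(S)=\big(n_0(S)\,n_1(S)\big)^{\beta/2}.$$

At an impure node $S$, the *$\beta$-heuristic* chooses a test whose splitting $(S_1;S_2)$ minimizes $\Phi_\beta(S_1)+\Phi_\beta(S_2)$. If this value is not below $\Phi_\beta(S)$, it takes any test separating two tuples of $S$ of different classes. The result is consistent and has at most $n$ leaves.

The *power heuristic* does this for $\beta=j/\lceil\log_2n\rceil$, $j=1,\dots,\lceil\log_2n\rceil$, and keeps the smallest tree. Let $g(n)$ be its largest output size over databases for $\Pi$ with $n$ tuples.

For example, consider two splittings of a node with 100 tuples of each class, for which $\Phi_{1/2}=10$.

| Class counts in $S_1$; $S_2$ | Decrease of entropy | $\Phi_{1/2}(S_1)+\Phi_{1/2}(S_2)$ |
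|---|---|---|
| (70, 30); (30, 70) | 0.082 | 13.54 |
| (10, 0); (90, 100) | 0.036 | 9.74 |

Entropy prefers the first splitting, which leaves two large problems to solve. The $1/2$-heuristic prefers the second.

**Lemma 2.1** *The best splitting for $\Phi_\beta$ can be found with $O(n)$ linear queries.*

**Proof:** The function $(xy)^{\beta/2}$ is a concave increasing function of $\sqrt{xy}$, and hence is concave. The criterion is therefore concave in the class counts of $S_1$, and attains its minimum at a vertex of the convex hull of the feasible counts. Hand probing lists these vertices with $O(n)$ linear queries [FMMT96, Lemma 3.2]. ▮

The time bounds of [FMMT96, Theorem 3.1] thus apply to our criterion. For instance, the best admissible region of an $N\times N$ grid is found in $O(nN^2)$ time. A test separating two given tuples takes at most two more linear queries.

### 2.3 Decrement of a rule

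A *source* is a probability distribution on $X$ supported on one class. Given distributions $D_0,D_1$ and a rule $R$, put

$$u=D_1(R),\quad v=D_0(R),\quad a=\sqrt{uv},\quad b=\sqrt{(1-u)(1-v)}.$$

The *decrement* of $R$ is $1-a^\beta-b^\beta$. Let

$$\delta(\beta)=\min_{D_0,D_1}\ \max_{R\in\mathcal R}\ (1-a^\beta-b^\beta),$$

where $D_c$ ranges over the sources of class $c$. The minimum exists by compactness, and $\delta(\beta)$ is nondecreasing in $\beta$.

**Lemma 2.2** *If $\delta(\beta)>0$, the $\beta$-heuristic uses at most $1+n^\beta/\delta(\beta)$ leaves, and $g(n)\le1+2n^\beta/\delta(\beta)$.*

**Proof:** At an impure node $S$, let $D_c$ be the distribution of $x(t)$ over its tuples of class $c$. A rule splits $S$ into parts with values $a^\beta\Phi_\beta(S)$ and $b^\beta\Phi_\beta(S)$. Hence the chosen test decreases the sum of $\Phi_\beta$ over the leaves by at least $\delta(\beta)\Phi_\beta(S)\ge\delta(\beta)$. This sum starts at no more than $n^\beta$ and stays nonnegative. Rounding $\beta$ up to a value tried by the power heuristic at most doubles $n^\beta$, and does not decrease $\delta(\beta)$. ▮

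**Corollary 2.1** *If one class is a union of $k$ rules, then $g(n)\le1+4k\lceil\log_2n\rceil$.*

**Proof:** Suppose it is class 1. For any sources, one of the $k$ rules has $v=0$ and $u\ge1/k$. Its decrement is at least $1-(1-1/k)^{\beta/2}\ge\beta/(2k)$. Take $\beta=1/\lceil\log_2n\rceil$. ▮

## 3 Optimization of Tree Size

### 3.1 Resampling Trees

A *resampling tree* has rules at its internal nodes, with repetition allowed, and classes at its leaves. To run it on a source $D$, we draw a **fresh point from $D$ at every node** and apply the rule of that node. Let $e_T(D)$ be the probability that $T$ reports a class different from that of $D$.

Let $\nu$ range over distributions on resampling trees with at most $M$ leaves, and let $\pi$ range over distributions on sources. Define

$$E(M)=\min_\nu\max_D\ \mathbb E_{T\sim\nu}\,e_T(D)=\max_\pi\min_T\ \mathbb E_{D\sim\pi}\,e_T(D).\tag{1}$$

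The equality is the minimax theorem: there are finitely many trees, and each $e_T$ is continuous on a compact set. The function $E$ is nonincreasing. The *resampling size* of $\Pi$ is

$$M_\Pi(n)=\min\{M\ge1:\ nE(M)\le M\}.$$

### 3.2 Hiding the Rules from the Oracle

Let $\pi$ be any distribution on pairs $(c,D)$, where $c$ is a class and $D$ is a distribution on $X$. We construct a random database. Each tuple $t$ independently draws $(c_t,D_t)$ from $\pi$, sets $W(t)=c_t$, and draws $x(t)$ from $D_t$.

For each rule $R$, the list has $J=8q|\mathcal R|$ slots. One of them, chosen uniformly and independently, holds the *genuine* test $\{t:x(t)\in R\}$. Each other slot holds a *decoy*, which contains each tuple $t$ independently with probability $D_t(R)$.

**Lemma 3.1** *With probability at least $7/8$, an algorithm making at most $q$ queries receives only decoys.*

**Proof:** Condition on all pairs $(c_t,D_t)$ and on the random choices of the algorithm. Fix a rule $R$, and condition also on the positions of the genuine tests of the other rules. Consider a modified run in which the oracle ignores those genuine tests.

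The contents of the remaining slots are independent, and the $J$ slots of $R$ have the same distribution, wherever the genuine one lies. The modified run is therefore independent of the position of the genuine test of $R$. It receives at most $q$ slots, so it receives this test with probability at most $q/J$.

Suppose that the first genuine test received in the true run belongs to $R$. Ignoring slots that are not returned changes no answer, so the two runs agree up to and including that query. Summing over $R$, the true run receives a genuine test with probability at most $q|\mathcal R|/J=1/8$. ▮

**Lemma 3.2** *If $nE(M)\ge3M\ell$, no oracle algorithm making at most $q$ queries guarantees $M$ leaves.*

**Proof:** Use a maximizing $\pi$ from (1), with $c_t$ the class of the source $D_t$. The construction then gives a database for $\Pi$. Condition on the positions of the genuine tests.

Fix a tree on decoy slots with at most $M$ labeled leaves. We may assume that no slot is repeated on a path, since a repetition can be removed. Given $D_t$, the answers along a path are independent, exactly as in the resampling tree obtained by replacing each slot by its rule. Thus each tuple is misclassified with probability at least $E(M)$, independently of the others. The tree makes no error with probability at most $e^{-nE(M)}$.

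Written in preorder, such a tree has fewer than $2M$ symbols, from an alphabet of size $J|\mathcal R|+2=e^\ell$. There are consequently at most $e^{2M\ell}$ trees. The probability that any of them makes no error is at most $e^{-M\ell}\le1/10$. By Lemma 3.1, the algorithm succeeds with probability at most $1/8+1/10<1/2$. ▮

### 3.3 Simulating a Resampling Tree

Conversely, an algorithm can imitate a resampling tree without identifying any genuine test. We use two results on rational polytopes with a known polynomial bound on the encoding length of their inequalities. Linear optimization and separation are equivalent in oracle-polynomial time. Moreover, a rational point of the polytope can be written as a convex combination of vertices in oracle-polynomial time [GLS88, Theorems 6.4.9 and 6.5.11].

**Lemma 3.3** *With $\mathrm{poly}(n,|X|,|\mathcal R|)$ linear queries, an algorithm that knows $\Pi$ can find a tree with at most $M$ leaves that misclassifies at most $nE(M)$ tuples.*

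**Proof:** Let $K\subseteq[0,1]^n$ be the convex hull of the indicator vectors of all tests. Linear queries optimize over this 0/1 polytope, and hence provide separation for it. We seek, for every tuple $t$, a source $D_t$ of class $W(t)$ such that

$$\big(D_t(R)\big)_{t}\in K\qquad\text{for every }R\in\mathcal R.\tag{2}$$

These conditions define a rational polytope for which we have separation. It is nonempty, since the point masses at the unknown points $x(t)$ satisfy (2). We can therefore find a solution.

For each $R$, write the vector in (2) as a convex combination of vertices of $K$. A linear query retrieves a test for each of these vertices. We obtain a distribution $\nu_R$ on received tests under which tuple $t$ passes with probability exactly $D_t(R)$.

Draw a resampling tree from a minimizing $\nu$ in (1). At each node independently, replace its rule $R$ by a test drawn from $\nu_R$. For each fixed $t$, the resulting tree behaves exactly as the resampling tree run on $D_t$. The expected number of errors is thus at most $nE(M)$. An exhaustive search over trees on the received tests finds one that does at least as well. ▮

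Let $r$ be the least integer such that each point of $X$ is separated from all points of the other class by a set of at most $r$ rules. Clearly $r\le|\mathcal R|$.

**Lemma 3.4** *A misclassified tuple can be corrected, without creating new errors, by adding at most $1+r\ln n$ leaves.*

**Proof:** Let $t$ be the tuple. Split its leaf by the test that separates $t$ from the most tuples of the other class in that leaf. Two linear queries find this test, one with a large positive weight on $t$ and one with a large negative weight. It removes at least a fraction $1/r$ of those tuples. After at most $1+r\ln n$ repetitions, the leaf of $t$ contains only its own class. Give it that label, and keep the old label on the other new leaves. ▮

These lemmas yield our first theorem.

**Theorem 3.1** *Let $\Pi$ be any problem.*

1. *An oracle algorithm that makes at most $q$ queries and guarantees $M$ leaves has $M\ge M_\Pi(n)/(4\ell)$.*
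2. *A deterministic oracle algorithm that knows $\Pi$ guarantees $(2+r\ln n)M_\Pi(n)$ leaves, using $\mathrm{poly}(n,|X|,|\mathcal R|)$ linear queries and unrestricted computation between them.*

**Proof:** In the first case, Lemma 3.2 gives $nE(M)<3M\ell$. Hence $M'=\lceil3M\ell\rceil$ satisfies $nE(M')\le M'$, and $M_\Pi(n)\le M'\le4M\ell$. In the second case, apply Lemma 3.3 with $M=M_\Pi(n)$, and correct the at most $M$ errors by Lemma 3.4. ▮

### 3.4 Greedy Construction

We now compare the power heuristic with the resampling size. Given distributions $D_1,D_0$, let $U_z,V_z$ be the respective probabilities of reaching node $z$ of a resampling tree. Put $Z=\sum_z\sqrt{U_zV_z}$, summed over the leaves. The *average error* is the error when the class $c$ is uniform and the tree is run on $D_c$.

**Lemma 3.5** *The average error is at least $(1-\sqrt{1-Z^2})/2\ge Z^2/4$. If the tree has at most $M$ leaves and every rule has decrement at most $\delta$, where $0\le\delta\le1/M$, then*

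$$Z\ge M^{1-1/\beta}(1-M\delta)^{1/\beta}.$$

**Proof:** Let $m=\sum_z\min(U_z,V_z)$. The average error is at least $m/2$. The corresponding maxima sum to $2-m$, so the Cauchy–Schwarz inequality gives $Z^2\le m(2-m)$. This proves the first claim.

Splitting a node $z$ multiplies its contribution $(U_zV_z)^{\beta/2}\le1$ by $a^\beta+b^\beta\ge1-\delta$. The sum of these contributions starts at 1, and is therefore at least $1-M\delta$ at the leaves. By Hölder's inequality, it is at most $M^{1-\beta}Z^\beta$. ▮

Taking $\pi$ uniform on the two sources that attain $\delta(\beta)$, we obtain the following.

**Corollary 3.1** *If $\delta(\beta)\le1/(2M)$, then $E(M)\ge M^2(2M)^{-2/\beta}/4$.*

**Theorem 3.2** *For every problem, $g(n)\le65\,M_\Pi(n)^3$. Consequently, if any oracle algorithm guarantees $M$ leaves with at most $q$ queries, then $g(n)\le65(4M\ell)^3$.*

**Proof:** Write $M_0=M_\Pi(n)$. If $n\le16M_0^2$, the bound $g(n)\le n$ suffices. Otherwise $M_0\ge2$, because $E(1)=1/2$. Put

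$$\beta=\frac{2\ln(2M_0)}{\ln(n/4)}<1.$$

If $\delta(\beta)\le1/(2M_0)$, Corollary 3.1 gives $nE(M_0)\ge M_0^2>M_0$, a contradiction. Hence $\delta(\beta)>1/(2M_0)$. Since $n^\beta=4^\beta(2M_0)^2\le16M_0^2$, Lemma 2.2 gives $g(n)\le1+64M_0^3$. The second statement follows from Theorem 3.1. ▮

## 4 Tree Evaluations

In this section, $\Pi$ is fixed, and constants may depend on it.

### 4.1 Peeling a Concept

A rule $R$ is *pure on* $Y$ if $f$ is constant on $R\cap Y$. Start with $X_0=X$, and obtain $X_{i+1}$ by deleting from $X_i$ all rules that are pure on $X_i$. The *depth* $d$ is the least $i$ for which $X_{i+1}$ misses a class. If there is no such $i$, we set $d=\infty$.

If $d$ is finite, $X_d$ contains both classes. We put $e=0$ if some rule separates the two classes of $X_d$ exactly, and $e=1$ otherwise.

The depth is finite precisely when $f$ is a decision list [R87] over $\mathcal R$. Indeed, the peeling order gives a list, and the first rule of a list that meets a set is pure on it. We call $f$ a *weighted vote* if it is a threshold of a linear combination of indicators of rules.

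**Lemma 4.1** *If $1\le d<\infty$, then $\delta(\beta)>0$ for small $\beta$, and*

$$\ln\frac1{\delta(\beta)}=\Theta\big(\beta^{-d}\ln^e(1/\beta)\big)\qquad(\beta\to0).$$

**Proof:** Write $Y_i=X_i\setminus X_{i+1}$ and $\lambda=\beta^{-d}\ln^e(1/\beta)$.

*A good rule always exists.* Let $s=|\mathcal R|$. Given two sources, put $m(Y)=D_0(Y)+D_1(Y)$. Start with $\tau_d=1/2$ if $e=1$, and with $\tau_{d-1}=4^{-2/\beta}/2$ if $e=0$. Define the earlier thresholds by

$$\tau_{i-1}=\frac12\Big(\frac{\beta\tau_i}{4s}\Big)^{2/\beta}\le\frac{\tau_i}2.$$

Suppose that $m(Y_i)\ge\tau_i$ for some defined threshold, and take the least such $i$. Some rule $R$ pure on $X_i$ has $m(R\cap X_i)\ge\tau_i/s$. By symmetry, suppose that $R\cap X_i$ is in class 1. Then $u\ge\tau_i/s$. Also $v=0$ if $i=0$, and $v\le m(X\setminus X_i)\le2\tau_{i-1}$ otherwise. Hence

$$1-a^\beta-b^\beta\ \ge\ 1-v^{\beta/2}-(1-u)^{\beta/2}\ \ge\ \frac{\beta\tau_i}{2s}-\frac{\beta\tau_i}{4s}\ \ge\ \frac{\beta\tau_0}{4s}.$$

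If $e=1$, such an $i$ exists: a whole class lies in $Y_0\cup\dots\cup Y_d$, while the thresholds sum to at most 1. If $e=0$ and there is no such $i$, then $m(X\setminus X_d)\le4^{-2/\beta}$. The rule separating the classes of $X_d$ then has $a^\beta,b^\beta\le1/4$, and decrement at least $1/2$.

We have $\ln(1/\tau_{d-1})=\Theta(\beta^{-1}\ln^e(1/\beta))$, and each further step multiplies this logarithm by $O(1/\beta)$. Thus $\delta(\beta)\ge\exp(-O(\lambda))$.

*Sources for which no rule is much better.* Let $k=|X|$, and put

$$\sigma_{d-1}=\begin{cases}2^{-1/\beta}&(e=0),\\(\beta\ln2k)^{1/\beta}&(e=1),\end{cases}\qquad\sigma_{i-1}=(k\sigma_i)^{1/\beta}.$$

For small $\beta$, we have $\sigma_0\le\dots\le\sigma_{d-1}\le1/(2k)$. For $i<d$, give each point of $Y_i$ probability $\sigma_i$ in the source of its class. Spread the remaining probability of each class uniformly over its points in $X_d$. Each of those points receives at least $1/(2k)$.

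Suppose that both $R$ and its complement meet $X_d$. Neither is pure on $X_{d-1}$, so $a,b\ge\sigma_{d-1}$. If $e=0$, this gives $a^\beta+b^\beta\ge1$. If $e=1$, one side contains both classes of $X_d$, and therefore

$$a^\beta+b^\beta\ge(2k)^{-\beta}+\beta\ln2k\ge1.$$

Otherwise we may assume that $R$ misses $X_d$. An empty rule has decrement zero, so let $i<d$ be the largest index for which $R$ meets $X_i$. Then $u,v\le k\sigma_i$, and $b^\beta\ge1-k\sigma_i$. If $i\ge1$, the rule is not pure on $X_{i-1}$. Thus $a^\beta\ge\sigma_{i-1}^\beta=k\sigma_i$, and the decrement is again nonpositive. If $i=0$, the decrement is at most $k\sigma_0$.

It follows that $\delta(\beta)\le k\sigma_0$. The recurrence gives $\ln(1/\sigma_0)=\Theta(\lambda)$. ▮

### 4.2 Growth of the Optimal Size

**Theorem 4.1** *Fix a problem $\Pi$. For all large $n$, the power heuristic meets the upper bound in the applicable row below. Every size guaranteed by an oracle algorithm with polynomially many queries obeys the lower bound.*

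| Condition | Number of leaves |
|---|---|
| $d=0$, $e=0$: $f$ is the indicator of a rule | $2$ |
| $d=0$, $e=1$: otherwise, one class is a union of rules | $\Theta(\log n)$ |
| $1\le d<\infty$ | $\exp\Theta\big((\ln n)^{\frac d{d+1}}(\ln\ln n)^{\frac e{d+1}}\big)$ |
| $d=\infty$, and $f$ is a weighted vote | between $n^c$ and $n^{c'}$, for some $0<c\le c'<1$ |
| $f$ is not a weighted vote | between $\Omega(n/\log n)$ and $n$ |

**Proof:** The first row is immediate. For the next three rows, we use the following consequence of Lemma 3.2 and $\ell=O(\log n)$:

(∗) If $M\le n^{1/4}$ and $E(M)\ge n^{-1/2}/4$, then $M$ leaves cannot be guaranteed for large $n$.

*Second row.* The upper bound is Corollary 2.1. For the lower bound, take the uniform sources on the two classes. Each rule has a side containing both classes, so $\max(a,b)\ge1/|X|$. Following these sides from the root gives $Z\ge|X|^{-M}$. By Lemma 3.5, (∗) applies when $M$ is a small constant times $\log n$.

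*Third row.* Put $\beta=((\ln\ln n)^e/\ln n)^{1/(d+1)}$ and $\Lambda=\beta\ln n$. Lemma 4.1 gives $\ln(1/\delta(\beta))=\Theta(\Lambda)$, so $g(n)\le\exp(O(\Lambda))$ by Lemma 2.2. For a small constant $c$, the value $M=\lfloor\exp(c\Lambda)\rfloor$ satisfies both $\delta(\beta)\le1/(2M)$ and $(2M)^{2/\beta}\le n^{1/2}$. Apply Corollary 3.1 and (∗).

*Fourth row.* The peeling stops at a set $Y$ containing both classes, on which every rule that meets $Y$ is impure. Take the uniform sources on the classes of $Y$. Each rule either leaves $Y$ undivided or has $a,b\ge1/|X|$. Thus $\delta(\beta_0)\le0$ for $\beta_0=1/\log_2|X|$. Corollary 3.1 and (∗) apply with $M=\lfloor n^{\beta_0/4}/2\rfloor$.

For the upper bound, associate with each point its vector of rule outcomes. Since $f$ is a weighted vote, the convex hulls of these vectors for the two classes are disjoint. Hence there is $\gamma>0$ such that, for any two sources, some rule has $|u-v|\ge\gamma$. For that rule, $a+b\le\sqrt{1-\gamma^2}$, and

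$$a^\beta+b^\beta\le2^{1-\beta}(1-\gamma^2)^{\beta/2}.$$

The right side is less than 1 for some $\beta<1$. Lemma 2.2 gives $g(n)=O(n^\beta)$.

*Last row.* The two convex hulls intersect, so there are sources with $u=v$ for every rule. Then $E(M)=1/2$ for all $M$, and Lemma 3.2 forces $M>n/(6\ell)$. ▮

Every case occurs. Consider one numeric attribute with $2d+2+e$ consecutive intervals of alternating classes, and allow only threshold tests. Each round of peeling deletes the two end intervals, so this problem has parameters $(d,e)$. The majority of three Boolean attributes, tested singly, belongs to the fourth row. A $2\times2$ checkerboard with guillotine cuts belongs to the last row.

These examples measure the value of the rules of [FMMT96] in our worst-case model. With interval rules, the alternating concepts need only $O(\log n)$ leaves. With rectangle rules, the checkerboard drops from $\Omega(n/\log n)$ to $O(\log n)$.

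### 4.3 Comparison with the Entropy Heuristic

Consider two numeric attributes with $s$ values each, where $s$ is even and each value has its own bucket. Let $f(i,j)=(i+j)\bmod2$. Allow any of the four region families of [FMMT96], in either orientation: admissible, based-monotone, rectangular or rectilinear convex regions. Each region meets every column, or every row, in an interval. As in [FMMT96], Boolean attributes are tested singly.

**Theorem 4.2** *For every $\eta>0$ there is an $s$ with the following property. For all large $n$, there is a database for this problem on which the entropy heuristic, run until its leaves are pure, uses at least $n^{1-\eta}$ leaves. The power heuristic uses at most $1+2s^2\lceil\log_2n\rceil$ leaves for each of the three families containing single pixels, and $n^{o(1)}$ for based-monotone regions.*

**Proof:** The first upper bound is Corollary 2.1. With based-monotone regions, deleting pixels from the bottom of each column gives a decision list, so Theorem 4.1 gives the second.

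For the lower bound, take $s$ large and put $\sigma=2/\sqrt s$. Draw a uniform pixel, and let $W$ be its class. Add attributes $B_1,\dots,B_m$, each equal to $W$ with probability $1/2+\sigma$, with independent errors. A *cell* fixes the values of some of the $B_i$. It is *moderate* if its conditional probability $p$ of class 1 lies in $[1/4,3/4]$.

Within a moderate cell, let a test have acceptance probabilities $u,v$ in the two classes, and put $w=pu+(1-p)v$. Pinsker's inequality and the chi-square bound show that the decrease $I$ of entropy, in natural units, satisfies

$$2p(1-p)(u-v)^2\le I\le\frac{p(1-p)(u-v)^2}{w(1-w)}.$$

An unused $B_i$ therefore has $I\ge3\sigma^2/2=6/s$. A region contains black and white pixels in numbers differing by at most $s$, so $|u-v|\le2/s$. Both $w$ and $1-w$ are at least $|u-v|/4$, and one of them is at least $1/2$. Thus a region has $I\le2|u-v|\le4/s$.

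Let $h=\big\lfloor\ln3/\ln\frac{1+2\sigma}{1-2\sigma}\big\rfloor$. A cell is moderate if its numbers of ones and zeros differ by at most $h$. For a multiple $m$ of $2h$, consider the answer sequences made of blocks that each contain $h$ ones and $h$ zeros. Every prefix of such a sequence defines a moderate cell of probability at least $P=(1/4-\sigma^2)^{m/2}$, whichever attributes are asked.

Choose the largest such $m$ with $nP\ge Cm$, where $C$ is a large constant depending on $s$, and draw $n$ independent tuples. There are $3^m$ cells. By the Chernoff bound, with positive probability the following holds in every cell of probability at least $P$: the cell is nonempty, and for each $i$ the empirical distribution of the pixel and $B_i$ is close enough to its expectation that every entropy decrease changes by less than $1/s$.

On such a database, the heuristic chooses an unused $B_i$ at every step along each of these sequences. Its tree has at least

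$$\binom{2h}{h}^{m/(2h)}\ge2^m(2h+1)^{-m/(2h)}$$

leaves. The maximality of $m$ gives $n=O(m)\,(1/4-\sigma^2)^{-m/2}$, with a constant depending on $s$. As $s$ grows, $\sigma\to0$ and $h\to\infty$. The number of leaves therefore exceeds $n^{1-\eta}$ for a large fixed $s$ and all large $n$. ▮

## 5 Generalizations

### 5.1 Categorical objective attribute

Suppose that $f$ has $k$ classes, and that an oracle algorithm guarantees $M$ leaves with at most $q$ queries. It gives the same guarantee on the restriction of the problem to any two classes. Since the resampling size is nondecreasing in $n$, Theorem 3.2 separates any two classes, on any set of at most $n$ tuples, with at most $65(4M\ell)^3$ leaves.

In each impure leaf, choose two classes that are present and run the power heuristic on their tuples. Every new leaf misses at least one of the two. After $k-1$ rounds, the tree is consistent and has at most $\big(65(4M\ell)^3\big)^{k-1}$ leaves. The comparison thus remains polynomial for fixed $k$.

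### 5.2 Noisy objective attribute

Now let the values $W(t)\in\{0,1\}$ be arbitrary. Let $\mathrm{err}(f)$ be the fraction of tuples with $W(t)\ne f(x(t))$. The heuristic stops at a node if no test separates two of its tuples of different classes, and each leaf predicts its majority class.

**Theorem 5.1** *Let $0<\varepsilon\le1/10$ and $n\ge2M\ell/\varepsilon^2$. Suppose that, on every such database with $n$ tuples, an oracle algorithm making at most $q$ queries returns, with probability at least $1/2$, a tree with at most $M$ leaves and error at most $\mathrm{err}(f)+\varepsilon$. Put $\theta=\varepsilon^2/(2\ln2M)$ and $\beta=1-\theta$. Then, on every such database, the tree of the $\beta$-heuristic has a pruning with $(2M)^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ leaves and error at most $\mathrm{err}(f)+6\varepsilon$.*

**Proof:** Put $\delta=\varepsilon^2/(2M)$. We claim that some rule has decrement at least $\delta$ whenever two distributions on $X$ satisfy

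$$\Delta=D_1(f=1)-D_0(f=1)\ge10\varepsilon.$$

Suppose not. Since $\beta\ge1/2$, Lemma 3.5 gives $Z\ge1-2\theta\ln M-2M\delta\ge1-2\varepsilon^2$ for every resampling tree with at most $M$ leaves. Its average error is therefore at least $1/2-\varepsilon$, whereas that of $f$ is at most $1/2-5\varepsilon$.

Use the construction of Section 3.2, with $\pi$ uniform on $(0,D_0)$ and $(1,D_1)$. Apply Hoeffding's inequality to $f$ and to the at most $e^{2M\ell}$ trees on decoys. With probability at least $9/10$, all these trees have error at least $1/2-2\varepsilon$, and $\mathrm{err}(f)\le1/2-4\varepsilon$. Together with Lemma 3.1, this contradicts the hypothesis and proves the claim.

Call a node *open* if the error rate of its majority class exceeds that of $f$ on the node by more than $5\varepsilon$. Let $\mu\le1/2$ be its minority fraction, and let $D_0,D_1$ be its class distributions. The error rate of $f$ there is at least $\mu(1-\Delta)$. Hence an open node has $\Delta>10\varepsilon$, and the claim applies.

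Put $G(S)=\sqrt{n_0(S)n_1(S)}/n$ and $\zeta=\varepsilon^{1/\theta}$. Prune the tree at the first nodes that are not open or have $G<\zeta$. Each retained splitting decreases the sum of $G^\beta$ over the leaves by at least $\delta\zeta$. This sum starts at no more than 1, so there are at most $1+1/(\delta\zeta)$ leaves. This is the stated size.

The leaves that are not open contribute at most $\mathrm{err}(f)+5\varepsilon$ to the error. Each other leaf contributes at most $G\le\zeta^\theta G^\beta$, and these terms sum to at most $\varepsilon$. ▮

## 6 Concluding Remarks

For each fixed noise-free problem, resampling trees describe within logarithmic factors what can be guaranteed by optimizing one test at a time. A concave criterion, computed by the hand probing of [FMMT96], comes within a polynomial of this limit and attains every growth rate in Theorem 4.1.

These are worst-case statements, and we have run no experiments. The lower bounds use databases with more Boolean attributes than the algorithm has queries. The factor $\ell$ also contains $\ln|\mathcal R|$, which is $O(N\log N)$ for region rules on a fixed number of attributes with $N$ buckets each. The comparison with other algorithms is therefore informative when the grid is small relative to the database. Corollary 2.1 has no such dependence.

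We do not know whether the exponent 3 in Theorem 3.2 can be reduced to $1+o(1)$ by a greedy criterion. We also have no closed formula for the growth exponent of $M_\Pi(n)$ when $f$ is a weighted vote but not a decision list.

## References

[BCE+24] M. Bressan, N. Cesa-Bianchi, E. Esposito, Y. Mansour, S. Moran, and M. Thiessen, A Theory of Interpretable Approximations. *Proc. COLT*, 2024.

[BFOS84] L. Breiman, J. H. Friedman, R. A. Olshen, and C. J. Stone, *Classification and Regression Trees.* Wadsworth, 1984.

[BGLT20] G. Blanc, N. Gupta, J. Lange, and L.-Y. Tan, Universal Guarantees for Decision Tree Induction via a Higher-Order Splitting Criterion. *Proc. NeurIPS*, 2020.

[BLP+23] G. Blanc, J. Lange, C. Pabbaraju, C. Sullivan, L.-Y. Tan, and M. Tiwari, Harnessing the Power of Choices in Decision Tree Learning. *Proc. NeurIPS*, 2023.

[BLT20] G. Blanc, J. Lange, and L.-Y. Tan, Top-Down Induction of Decision Trees: Rigorous Guarantees and Inherent Limitations. *Proc. ITCS*, 2020.

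[C59] H. Chernoff, Sequential Design of Experiments. *Annals of Mathematical Statistics*, 30: 755–770, 1959.

[CLS14] F. Cicalese, E. Laber, and A. M. Saettler, Diagnosis Determination: Decision Trees Optimizing Simultaneously Worst and Expected Testing Cost. *Proc. ICML*, 2014.

[F95] Y. Freund, Boosting a Weak Learning Algorithm by Majority. *Information and Computation*, 121: 256–285, 1995.

[FMMT96] T. Fukuda, Y. Morimoto, S. Morishita, and T. Tokuyama, Constructing Efficient Decision Trees by Using Optimized Numeric Association Rules. *Proc. 22nd VLDB Conference*, 146–155, 1996.

[FRPU94] U. Feige, P. Raghavan, D. Peleg, and E. Upfal, Computing with Noisy Information. *SIAM Journal on Computing*, 23: 1001–1018, 1994.

[GLS88] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[HR76] L. Hyafil and R. L. Rivest, Constructing Optimal Binary Decision Trees is NP-Complete. *Information Processing Letters*, 5: 15–17, 1976.

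[K09] O. Kullmann, Fundaments of Branching Heuristics. In *Handbook of Satisfiability*, IOS Press, 2009.

[KM99] M. Kearns and Y. Mansour, On the Boosting Ability of Top-Down Decision Tree Learning Algorithms. *Journal of Computer and System Sciences*, 58: 109–128, 1999.

[NN04] R. Nock and F. Nielsen, On Domain-Partitioning Induction Criteria: Worst-Case Bounds for the Worst-Case Based. *Theoretical Computer Science*, 321: 371–382, 2004.

[Q93] J. R. Quinlan, *C4.5: Programs for Machine Learning.* Morgan Kaufmann, 1993.

[R87] R. L. Rivest, Learning Decision Lists. *Machine Learning*, 2: 229–246, 1987.

[SGBH26] A. Soltani Moakhar, F. Ghahremani, K. Banihashem, and M. Hajiaghayi, Decision Tree Learning on Product Spaces. arXiv:2605.12983, 2026.
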